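# Optimal Anchor Sparsification for Softmax Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over anchors induces a Bregman geometry on contrastive representations through the KL divergence between softmax distributions. We determine how many anchors are needed to represent such a geometry. In dimension $d$ and at inverse temperature $\beta$, the answer is governed by

$$\mathcal K=\min_{0\le\rho<1}\ e^{\beta(1-\rho)}(1-\rho^2)^{-(d-1)/2}\ \le\ e^\beta .$$

Every anchor distribution has a reweighted subset of $O(d\mathcal K/\varepsilon^2)$ anchors that preserves the divergence between every pair of embeddings up to a factor $1\pm\varepsilon$. For a finite anchor set, the subset can be found in polynomial time. Its size is optimal up to an absolute constant for all $\beta\le d$ and $d^{-1/2}\le\varepsilon\le1/2$. Below the threshold $d\mathcal K$, parametric modeling cannot compress a generic geometry: any factor-two approximation to the geometry of $N\ge d$ random anchors requires $\Omega(Nd)$ bits. The main tool is a matrix inequality that controls the softmax at every embedding by its average over Gaussian noise.

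## 1 Introduction

Contrastive models such as CLIP [Rad+21] score an image against a text by an inner product. Given a collection of text *anchors*, each image therefore has a softmax distribution over them, and two images can be compared through these distributions. Kannan, Park and Veitch [KPV26] show that this comparison is a Bregman divergence determined by the anchor distribution, and that changing the anchors changes which semantic attributes govern retrieval.

Their work raises a question about size. The cost of the geometry grows with the number of anchors, which leads them to replace the anchors by a fitted Gaussian or Gaussian mixture. Yet the full softmax performs best in their natural-image experiments once enough anchors are available. How much of an anchor set must be kept to retain its geometry, and can a parametric model get by with less?

We study this question under *relative* error. Retrieval is decided by the smallest divergences, which can be exponentially small in the inverse temperature, so an additive guarantee may say nothing about it. Under a $1\pm\varepsilon$ guarantee, the retrieved neighbor is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the best one, for every query and every gallery.

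Near one image, the geometry is given by a covariance matrix of the anchors. Spectral sparsification [BSS12] preserves one such matrix with $O(d/\varepsilon^2)$ anchors. The difficulty is that each image reweights the anchors exponentially, and one subset has to serve the resulting continuum of matrices. We show that a single computable matrix dominates all of them, and that its trace has the optimal order.

The results are as follows.

1. We determine the worst-case number of anchors up to an absolute constant, jointly in dimension, temperature and accuracy, for $\beta\le d$ and $d^{-1/2}\le\varepsilon\le1/2$. The upper bound holds for all parameters (Theorem 3).

2. We prove a Harnack-type matrix inequality for softmax families (Theorem 4). It gives an extension of the Batson–Spielman–Srivastava theorem in which one sparsifier works for all bounded exponential tilts (Theorem 5).

3. We show that random anchor sets below the threshold are incompressible, at every temperature. This applies to subsets, to Gaussian mixtures, and to any other finite description (Theorem 7).

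## 2 The Size of an Anchor Geometry

Let $d\ge2$, let $q$ be a probability distribution on the unit sphere $\mathbb S^{d-1}$, and let $\beta=1/\tau>0$ be the inverse temperature. We write $\mathbb B^d$ for the closed unit ball. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

An image embedding $\lambda$ induces the distribution $q_\lambda(d\gamma)\propto e^{\beta\lambda^\top\gamma}q(d\gamma)$. The *anchor divergence* of [KPV26] is

$$d_q(\lambda_1\|\lambda_2)=\mathrm{KL}(q_{\lambda_1}\|q_{\lambda_2})=B_{\kappa_q}(\beta\lambda_2\|\beta\lambda_1),\qquad \kappa_q(\eta)=\log\int e^{\eta^\top\gamma}q(d\gamma),$$

where $B_\kappa$ is the Bregman divergence of $\kappa$. Let $\Sigma_q(\lambda)=\nabla^2\kappa_q(\beta\lambda)$ be the covariance of $q_\lambda$, so that $\beta^2\Sigma_q$ is the Fisher metric. With $u=\lambda_2-\lambda_1$, Taylor's formula gives

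$$d_q(\lambda_1\|\lambda_2)=\beta^2\int_0^1(1-s)\,u^\top\Sigma_q(\lambda_1+su)\,u\,ds .$$

Consequently, for any $a>0$,

$$d_{q'}\le a\,d_q\ \text{ on }\mathbb B^d\times\mathbb B^d\quad\Longleftrightarrow\quad \Sigma_{q'}\preceq a\,\Sigma_q\ \text{ on }\mathbb B^d. \tag{2.1}$$

The forward implication follows by letting $u\to0$ at interior points and using continuity.

**Definition 1.** An *$\varepsilon$-sparsifier* of $q$ on a set $X$ is a probability distribution $q'$, supported on finitely many points of $\operatorname{supp}q$, such that

$$(1-\varepsilon)\,d_q\le d_{q'}\le(1+\varepsilon)\,d_q\quad\text{on }X\times X .$$

Let $N^\star(d,\beta,\varepsilon)$ be the least $n$ such that every $q$ has an $\varepsilon$-sparsifier on $\mathbb S^{d-1}$ with at most $n$ atoms.

The weights of $q'$ act as logit biases, so $d_{q'}$ is evaluated as an ordinary softmax divergence.

**Definition 2.** The *softmax capacity* is

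$$\mathcal K=\mathcal K(d,\beta):=\min_{0\le\rho<1}\ e^{\beta(1-\rho)}(1-\rho^2)^{-(d-1)/2}.$$

From now on $\rho$ denotes the minimizer, which is the solution in $(0,1)$ of $\beta(1-\rho^2)=(d-1)\rho$.

**Theorem 3 (Optimal size of an anchor geometry).**

**(a)** *For all $d\ge2$, $\beta>0$ and $\varepsilon\in(0,1)$, every anchor distribution has an $\varepsilon$-sparsifier on $\mathbb B^d$ with at most $Cd\mathcal K/\varepsilon^2$ atoms.*

**(b)** *If $\beta\le d$ and $d^{-1/2}\le\varepsilon\le1/2$, then*

$$c\,\frac{d\,\mathcal K(d,\beta)}{\varepsilon^2}\ \le\ N^\star(d,\beta,\varepsilon)\ \le\ C\,\frac{d\,\mathcal K(d,\beta)}{\varepsilon^2}.$$

Part (a) is proved in Appendix B and the lower bound in Appendix D. Part (a) makes no assumption on the centering, weights or conditioning of the anchors. By (2.1), it also preserves the Fisher metric at every point.

The condition $\beta\le d$ includes the usual CLIP setting, where $\beta$ is at most $100$ and $d$ is several hundred or more. Some restriction on $\varepsilon$ is needed in (b): as $\beta\to0$ only the covariance of $q$ matters, and $O(d^2)$ anchors match it exactly by Carathéodory's theorem.

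**Table 1: The capacity passes from exponential to polynomial growth.**

| Regime | $\beta\le\sqrt d$ | $\beta\le d$ | $d$ fixed, $\beta\to\infty$ |
|---|---|---|---|
| $\mathcal K(d,\beta)$ | $\Theta(e^\beta)$ | $\exp\big(\beta-\frac{\beta^2}{2(d-1)}+O(\beta^4/d^3)\big)$ | $\sim\big(\frac{e\beta}{d-1}\big)^{(d-1)/2}$ |

For $d\ge8$, Lemma 8 shows that $\mathcal K$ is, up to an absolute constant, the peak density of the von Mises–Fisher distribution relative to the uniform distribution.

## 3 Compressing Geometries with Gaussian Noise

We now describe the construction. Fix anchors $\gamma_1,\dots,\gamma_N\in\mathbb S^{d-1}$, and attach to them arbitrary vectors $a_1,\dots,a_N\in\mathbb R^r$. For the anchor divergence with weights $w_j$, we will take $a_j=\sqrt{w_j}\,(1,\gamma_j)$. For $\eta\in\mathbb R^d$, define

$$L_\eta=\Big\{\big(e^{\eta^\top\gamma_j/2}\,a_j^\top u\big)_{j\le N}:u\in\mathbb R^r\Big\}\subset\mathbb R^N,$$

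and let $\Pi_\eta$ be the orthogonal projection onto $L_\eta$. Its diagonal entries are the leverage scores of the tilted vectors. When $r=1$ and $a_j=\sqrt{w_j}$, they are the softmax probabilities.

Set

$$v=\beta\,\frac{1+\rho}{1-\rho},\qquad \alpha=\frac{\beta(1-\rho)}4,\qquad G_{ij}=e^{\alpha(\gamma_i^\top\gamma_j-1)},$$

and let $\circ$ denote the entrywise product of matrices.

**Theorem 4 (Gaussian noise dominates every image).** *For every $\eta$ with $\|\eta\|\le\beta$,*

$$\Pi_\eta\ \preceq\ 26\,\mathcal K\cdot G\circ\mathbb E_{\xi\sim\mathcal N(0,vI_d)}\big[\Pi_\xi\big].$$

The proof is in Appendix A. It spreads a vector of $L_\eta$ isometrically across the spaces $L_\xi$, using square roots of Gaussian densities. Reassembling the pieces returns the original vector multiplied by an exponential function of the anchor, and the kernel $G$ absorbs that factor.

The right side does not depend on $\eta$, and its trace is at most $26r\mathcal K$. Its trace, rather than its rank, determines the cost of sparsification.

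**Theorem 5 (One spectral sparsifier for all tilts).** *For $\varepsilon\in(0,1)$ there are weights $D_j\ge0$, at most $Cr\mathcal K/\varepsilon^2$ of them nonzero, such that for all $\|\eta\|\le\beta$,*

$$(1-\varepsilon)\sum_je^{\eta^\top\gamma_j}a_ja_j^\top\ \preceq\ \sum_jD_j\,e^{\eta^\top\gamma_j}a_ja_j^\top\ \preceq\ (1+\varepsilon)\sum_je^{\eta^\top\gamma_j}a_ja_j^\top .$$

*A randomized algorithm finds such weights with probability at least $0.9$, using $\mathrm{poly}(N,d,r,1/\varepsilon)$ operations on real numbers.*

The algorithm has three steps:

1. draw $O(N\log N)$ vectors $\xi\sim\mathcal N(0,vI_d)$ and average their projections $\Pi_\xi$ to obtain $\widehat\Pi$;
2. form $T=52\,\mathcal K\cdot G\circ(\widehat\Pi+I/N)$ and $P=(I+T^{-1})^{-1}$;
3. apply the row selection procedure of [CNW16] to $P^{1/2}$.

It never looks at an image or searches the embedding space. Appendix B proves that it is correct.

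The bound improves when the embeddings occupy only part of the space.

**Corollary 6.** *Suppose the anchors lie in a ball of radius $R$ within an affine subspace of dimension $k\ge1$, and let $X$ be any ball of radius $R'$. Then $q$ has an $\varepsilon$-sparsifier on $X$ with $O\big(k\,\mathcal K(k+1,\beta RR')/\varepsilon^2\big)$ atoms.*

## 4 Limits of Parametric Anchor Models

Theorem 3 concerns subsets of anchors. A fitted model could conceivably describe the same geometry with far fewer parameters. The next result rules this out for generic anchors. Say that a function $f$ on $\mathbb B^d\times\mathbb B^d$ is a *2-approximation* of $d_q$ if $d_q/2\le f\le2d_q$.

**Theorem 7 (Generic geometries are incompressible below capacity).** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\beta>0$ and $d\le N\le c\,d\mathcal K$. Let $q_\Gamma$ be the empirical distribution of $N$ independent uniform anchors on $\mathbb S^{d-1}$.*

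**(a)** *For any fixed family of at most $e^{cNd}$ functions, with probability at least $0.9$ none of them is a 2-approximation of $d_{q_\Gamma}$.*

**(b)** *With probability at least $0.9$, no distribution $q'$ supported on at most $cN$ of the anchors makes $d_{q'}$ a 2-approximation of $d_{q_\Gamma}$.*

The proof is in Appendix C. It explains why the threshold is $d\mathcal K$ rather than $\mathcal K$. Near the threshold, an anchor receives probability only of order $1/d$, even from an image pointing directly at it. However, the scores of the other anchors are so concentrated that this one anchor dominates the variance in that direction. The geometry therefore reveals where the anchors are.

Part (a) says that any description of the geometry needs $\Omega(Nd)$ bits, a constant number for each coordinate of each anchor. For example, a full-covariance Gaussian mixture with $b$-bit parameters needs $\Omega(N/(bd))$ components. At the threshold, the lower bound is $\Omega(d^2\mathcal K)$ bits, while a constant-accuracy sparsifier consists of $O(d^2\mathcal K)$ real numbers. In the worst case, a reweighted subset is thus as compact as any model, up to the word length.

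Part (b) shows that, at constant accuracy and for large $d$, Theorem 3(a) is also optimal when $\beta>d$. Both parts transfer to unit-norm images at the cost of one dimension, as explained at the start of Appendix D.

## 5 Discussion and Related Work

**Anchor divergences.** Comparing images by the KL divergence between their softmax profiles over texts goes back to TIP-X [UGA23]. The population geometry and its parametric models are due to [KPV26], who prove that the empirical divergence converges almost surely. Our results concern the size of the geometry itself. For $\beta=100$ and $d=1024$, the capacity is about $e^{95}$, so a generic anchor set of practical size is incompressible. Successful compression at such temperatures must use structure in the anchors or images, as Corollary 6 does, or settle for a weaker guarantee.

**Attention coresets.** The closest line of work compresses the keys of a softmax attention head. For centered keys, Liberty, Andoni and Kleiner [LAK26] preserve the attention output to additive error $\varepsilon$ with $O(\sqrt d\,e^{\beta+o(\beta)}/\varepsilon)$ keys. Cohen [Coh26] improves this to $O(e^\beta\sqrt{d\log(2+\beta)}/\varepsilon)$. The accompanying lower bounds reach $e^\beta$ when $d$ is at least of order $\beta^3$. Chen et al. study streaming approximation of the normalizer and the output [Che+26a], and sampling by sensitivities [Che+26b]. Sui, Zhang and Tang [SZT26] bound the $\ell_1$ approximation rank of softmax matrices, with constants depending on the dimension.

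Such guarantees do not give relative control of $\Sigma_q(\lambda)$, whose small eigenvalues and eigenvectors change with $\lambda$. Our lower bounds borrow from this literature the idea of querying at a stored key. The variance test, which supplies the additional factor $d$, is specific to the geometry.

**Spectral sparsification.** As $\beta\to0$, Theorem 5 reduces to the $O(r/\varepsilon^2)$ bound of [BSS12]. A direct extension would bound each tilted leverage score by $e^{2\beta}$ times the untilted score, sample, and take a union bound over a net of images. That argument gives $d^2e^{2\beta}/\varepsilon^2$ anchors up to logarithms. We use the stable-rank version of [BSS12] due to [CNW16] as a black box. The passage from $T$ to $P$ is the usual device behind ridge leverage scores; see, for example, [Avr+19]. The new input is Theorem 4.

**Gaussian comparison inequalities.** For $r=1$, the diagonal of Theorem 4 compares a likelihood with its average under a Gaussian prior, as in the regret bounds of Kakade and Ng [KN04]. Combining a Gaussian shift with Cauchy–Schwarz is familiar from dimension-free Harnack inequalities [Wan97]. Gaussian factorizations of the exponential kernel underlie [Cho+21]. Theorem 4 gives a comparison in the semidefinite order, with a constant independent of $r$.

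**Future directions.** We have not determined $N^\star$ for $\varepsilon\ll d^{-1/2}$. For $\beta\gg d$, our bounds match only at constant accuracy and for images in the ball. It would also be useful to measure $\operatorname{tr}P$ on trained text embeddings, since it bounds the size of the sparsifier for the particular anchor set.

## References

[Avr+19] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC, 2019.

[BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[Che+26a] J. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.

[Che+26b] J. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Attention under bounded key-query similarity: space complexity and transformer anisotropy. arXiv:2610.35020.

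[Cho+21] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[CNW16] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016. arXiv:1507.02268.

[Coh26] O. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327.

[GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[KN04] S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.

[KPV26] A. Kannan, K. Park, V. Veitch. Anchor divergence for semantic geometry in contrastive learning. arXiv:2610.06919.

[LAK26] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.

[Rad+21] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

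[SZT26] Y. Sui, J. Zhang, Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[UGA23] V. Udandarao, A. Gupta, S. Albanie. SuS-X: training-free name-only transfer of vision-language models. ICCV, 2023.

[Wan97] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## Appendix A: Proof of Theorem 4

The equation $\beta(1-\rho^2)=(d-1)\rho$ and the definitions of $v,\alpha$ give

$$\beta+v=\frac{\beta^2}{2\alpha},\qquad \frac{4\beta v}{(\beta+v)^2}=1-\rho^2,\qquad 4\alpha=\frac{(d-1)\rho}{1+\rho}\le\frac d2,\qquad \frac1{1-\rho^2}=1+\frac{\rho\beta}{d-1}\le1+\frac{2\beta}d. \tag{A.1}$$

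Let $\varphi_{m,s}$ be the density of $\mathcal N(m,sI_d)$. Completing the square,

$$\int\sqrt{\varphi_{m,s}\,\varphi_{m',s'}}=\Big(\frac{4ss'}{(s+s')^2}\Big)^{d/4}\exp\Big(-\frac{\|m-m'\|^2}{4(s+s')}\Big). \tag{A.2}$$

Fix $\|\eta\|\le\beta$ and a unit vector $f\in L_\eta$.

**Step 1: Spreading $f$.** For $s>0$ and $\xi\in\mathbb R^d$, define $f^s(\xi)\in\mathbb R^N$ by

$$f^s(\xi)_j=f_j\sqrt{\varphi_{\eta+s\gamma_j,\,s}(\xi)} .$$

Since $\|\gamma_j\|=1$, the square root equals $e^{(\xi-\eta)^\top\gamma_j/2}$ times a factor independent of $j$. Hence $f^s(\xi)\in L_\xi$. By (A.2),

$$0\le\int\langle f^s(\xi),f^{s'}(\xi)\rangle\,d\xi\le\exp\Big(-\frac{(s-s')^2}{4(s+s')}\Big), \tag{A.3}$$

and

$$\int f^s(\xi)_j\sqrt{\varphi_{0,v}(\xi)}\,d\xi=f_jb^s_j,\qquad b_j^s:=\Big(\frac{4sv}{(s+v)^2}\Big)^{d/4}\exp\Big(-\frac{\|\eta+s\gamma_j\|^2}{4(s+v)}\Big). \tag{A.4}$$

**Step 2: Undoing the factor $b^s_j$.** Let $\psi(x)=\bigoplus_{k\ge0}x^{\otimes k}/\sqrt{k!}$. This takes values in a Hilbert space $\mathcal H$ and satisfies $\langle\psi(x),\psi(y)\rangle=e^{x^\top y}$. Put $\Phi_j=e^{-\alpha/2}\psi(\sqrt\alpha\,\gamma_j)$. Then $\langle\Phi_i,\Phi_j\rangle=G_{ij}$, and for any $z\in\mathbb R^d$,

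$$e^{z^\top\gamma_j}=\big\langle e^{\alpha/2}\psi(z/\sqrt\alpha),\Phi_j\big\rangle,\qquad \big\|e^{\alpha/2}\psi(z/\sqrt\alpha)\big\|^2=e^{\alpha+\|z\|^2/\alpha}.$$

Taking $z=s\eta/(2(s+v))$ and rescaling gives $u_s\in\mathcal H$ with $\langle u_s,\Phi_j\rangle=1/b_j^s$ for every $j$. It satisfies $\|u_s\|^2\le e^{\Psi(s)}$, where

$$\Psi(s)=\frac d2\log\frac{(s+v)^2}{4sv}+\frac{\beta^2+s^2}{2(s+v)}+\alpha+\frac{\beta^2s^2}{4\alpha(s+v)^2}.$$

Using (A.1),

$$\Psi(\beta)=-\frac d2\log(1-\rho^2)+4\alpha=\log\frac{\mathcal K}{\sqrt{1-\rho^2}},$$

$$\Psi'(\beta)=-\frac{d\rho}{2\beta}+\frac{1-\rho^2}4+\frac{1-\rho^2}4=-\frac\rho{2\beta}\le0 .$$

For $s\ge\beta$,

$$\Psi''(s)=\frac d2\Big(\frac1{s^2}-\frac2{(s+v)^2}\Big)+\frac{\beta^2+v^2}{(s+v)^3}+\frac{\beta^2v(v-2s)}{2\alpha(s+v)^4}\le\frac d{2\beta^2}+\frac{2\alpha}{\beta^2}+\frac{2\alpha}{\beta^2}\le\frac d{\beta^2}.$$

Therefore

$$\|u_s\|^2\le\frac{\sqrt e\,\mathcal K}{\sqrt{1-\rho^2}}\qquad\text{for }\ \beta\le s\le\beta+\beta/\sqrt d. \tag{A.5}$$

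**Step 3: Averaging over $s$.** This step removes the factor $(1-\rho^2)^{-1/2}$. Let $n=\lceil\sqrt{\beta/d}\,\rceil$ and $s_i=\beta+i\sqrt\beta$ for $0\le i<n$. These values lie in the range of (A.5), so they are at most $2\beta$. Define

$$Y(\xi)=\frac1n\sum_{i=0}^{n-1}f^{s_i}(\xi)\otimes u_{s_i}\ \in\ L_\xi\otimes\mathcal H .$$

For $s=s_i$ and $s'=s_l$, the bound (A.3) is at most $e^{-(i-l)^2/16}$, and $\sum_{i\in\mathbb Z}e^{-i^2/16}\le9$. Also $(1-\rho^2)^{-1}\le3n^2$ by (A.1). Thus

$$\int\|Y(\xi)\|^2d\xi\le\frac9n\cdot\frac{\sqrt e\,\mathcal K}{\sqrt{1-\rho^2}}\le9\sqrt{3e}\,\mathcal K\le26\,\mathcal K. \tag{A.6}$$

**Step 4: Reassembling.** Let $x\in\mathbb R^N$ and $X=\sum_jx_j\,e_j\otimes\Phi_j$. By (A.4) and the choice of $u_s$,

$$x^\top f=\int\langle X,Y(\xi)\rangle\sqrt{\varphi_{0,v}(\xi)}\,d\xi .$$

Because $Y(\xi)\in L_\xi\otimes\mathcal H$, we may replace $X$ in the integrand by $(\Pi_\xi\otimes I)X$. The squared norm of that vector is $x^\top(G\circ\Pi_\xi)x$. Cauchy–Schwarz and (A.6) give

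$$(x^\top f)^2\le26\,\mathcal K\;x^\top\big(G\circ\mathbb E\,\Pi_\xi\big)x .$$

The supremum of the left side over unit vectors $f\in L_\eta$ is $x^\top\Pi_\eta x$. ∎

## Appendix B: Proofs of the Sparsification Bounds

We use two published results.

*Stable-rank sparsification* [CNW16, Section 4]. Let $k\ge1$ and $\varepsilon\in(0,1)$. If $\|A\|_{\rm op}\le1$ and $\|A\|_F^2\le k$, there is a diagonal matrix $D\succeq0$ with $O(k/\varepsilon^2)$ nonzero entries such that $\|A^\top DA-A^\top A\|_{\rm op}\le\varepsilon$. It is computable in polynomial time.

*Matrix Chernoff bound* [Tro12, Theorem 1.1]. Let $X_1,\dots,X_J$ be independent $N\times N$ matrices with $0\preceq X_i\preceq RI$ and $\mathbb EX_i=I$. Then $J^{-1}\sum_iX_i\succeq I/2$ with probability at least $1-Ne^{-J/(8R)}$.

### B.1 Proof of Theorem 5

Let $S=\mathbb E\,\Pi_\xi+I/N$. The matrices $S^{-1/2}(\Pi_\xi+I/N)S^{-1/2}$ have mean $I$ and norm at most $N+1$. With $J=\lceil8(N+1)\log(10N)\rceil$ samples, we therefore have $\mathbb E\,\Pi_\xi\preceq2(\widehat\Pi+I/N)$ with probability at least $0.9$. Assume that this holds.

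The matrix $G$ is positive semidefinite with unit diagonal. By the Schur product theorem and Theorem 4, the matrix $T=52\,\mathcal K\cdot G\circ(\widehat\Pi+I/N)$ satisfies

$$T\succ0,\qquad \operatorname{tr}T\le52(r+1)\mathcal K,\qquad \Pi_\eta\preceq T\quad\text{for all }\|\eta\|\le\beta .$$

Then $P=(I+T^{-1})^{-1}$ satisfies $P\preceq I$ and $\operatorname{tr}P\le\operatorname{tr}T$. Stable-rank sparsification of $P^{1/2}$ gives $D$ with $O(r\mathcal K/\varepsilon^2)$ nonzero entries and

$$\|P^{1/2}(D-I)P^{1/2}\|_{\rm op}\le\varepsilon/2 .$$

For a unit vector $f\in L_\eta$, we have $ff^\top\preceq T$, so $f^\top T^{-1}f\le1$ and $f^\top P^{-1}f\le2$. Hence $|f^\top(D-I)f|\le\varepsilon\|f\|^2$ for every $f\in L_\eta$. Substituting $f_j=e^{\eta^\top\gamma_j/2}a_j^\top u$ proves the theorem. ∎

### B.2 Proof of Theorem 3(a)

For a finite measure $\nu$ on the sphere, set

$$M_\nu(\eta)=\int e^{\eta^\top\gamma}(1,\gamma)(1,\gamma)^\top\nu(d\gamma).$$

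On the span of $\{(1,\gamma):\gamma\in\operatorname{supp}q\}$, we have $M_q(\eta)\succeq e^{-\beta}M_q(0)\succ0$ for $\|\eta\|\le\beta$. The matrices of empirical measures drawn from $q$ converge almost surely to $M_q$, uniformly on this ball, by the law of large numbers and equicontinuity. So some measure $\sum_jw_j\delta_{\gamma_j}$ with finitely many $\gamma_j\in\operatorname{supp}q$ approximates every $M_q(\eta)$ within a factor $1\pm\varepsilon/8$.

Apply Theorem 5 to $a_j=\sqrt{w_j}\,(1,\gamma_j)$ with accuracy $\varepsilon/8$. This gives a measure $\nu$ with $O(d\mathcal K/\varepsilon^2)$ atoms and

$$(1-\varepsilon/8)^2M_q(\eta)\preceq M_\nu(\eta)\preceq(1+\varepsilon/8)^2M_q(\eta)\qquad(\|\eta\|\le\beta).$$

Let $q'$ be the normalization of $\nu$. A variance is a minimum over centerings, so

$$u^\top\Sigma_{q'}(\lambda)u=\frac{\min_{t\in\mathbb R}\,(t,u)^\top M_\nu(\beta\lambda)\,(t,u)}{(1,0)^\top M_\nu(\beta\lambda)\,(1,0)},$$

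and likewise for $q$. Since $\big(\frac{1+\varepsilon/8}{1-\varepsilon/8}\big)^2\le1+\varepsilon$, it follows that $(1+\varepsilon)^{-1}\Sigma_q\preceq\Sigma_{q'}\preceq(1+\varepsilon)\Sigma_q$ on $\mathbb B^d$. Now apply (2.1). ∎

### B.3 Proof of Corollary 6

Write $\gamma=\gamma_0+RUy$ and $\lambda=\lambda_0+R'x$, where $U$ has $k$ orthonormal columns and $\|x\|,\|y\|\le1$. Then

$$\beta\lambda^\top\gamma=\beta\lambda^\top\gamma_0+\beta R\,\lambda_0^\top Uy+\beta RR'\,(U^\top x)^\top y .$$

The first term cancels in the softmax, and the second can be absorbed into the anchor weights. Apply Theorem 3(a) at inverse temperature $\beta RR'$ to the anchors $(y,\sqrt{1-\|y\|^2})\in\mathbb S^k$ and the images $(U^\top x,0)$. Then undo the change of weights. ∎

## Appendix C: Proof of Theorem 7

### C.1 Moment estimates

For $t\in[-1,1]$, define

$$h(t)=e^{-\beta(1-t)},\qquad z(t)=\frac{t-\rho}{1-\rho},\qquad F(t)=h(t)\,z(t)^2 .$$

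**Lemma 8.** *Let $d\ge8$, and let $t$ be a coordinate of a uniform point of $\mathbb S^{d-1}$. Then $0\le F\le4$, and*

$$\frac1{110\,\mathcal K}\le\mathbb E\,h(t)\le\frac1{\mathcal K},\qquad \mathbb E\,e^{\theta F(t)}\le1+\frac{48\,\theta}{d\mathcal K}\quad\text{for }0\le\theta\le\frac d{16}.$$

*Proof.* The density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$. Substitute $t=(\rho+y)/(1+\rho y)$ with $y\in[-1,1]$, and write $a=a(y)=1/(1+\rho y)$. Then

$$1-t^2=(1-\rho^2)a^2(1-y^2),\qquad dt=(1-\rho^2)a^2\,dy,$$

$$z(t)=(1+\rho)\,a\,y,\qquad h(t)=e^{-\beta(1-\rho)}e^{(d-1)(1-a)}.$$

Hence, for any function $g\ge0$,

$$\mathbb E\big[h(t)\,g(y(t))\big]=\frac1{\mathcal K}\,\mathbb E\Big[\big(a(Y)e^{1-a(Y)}\big)^{d-1}g(Y)\Big], \tag{C.1}$$

where $Y$ has the same law as $t$. Since $ae^{1-a}\le1$, we get $\mathbb Eh\le1/\mathcal K$.

With probability at least $1/2$, we have $Y^2\le2/d\le1/4$. On that event,

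$$a-1-\log a\le\frac{(\rho Y)^2}{1+\rho Y}\le\frac4d .$$

This gives $\mathbb Eh\ge e^{-4}/(2\mathcal K)\ge1/(110\,\mathcal K)$.

Next, $h\le\min\{1,e^{-(d-1)(a-1)}\}$ implies $a^2h\le1$, so $F\le4a^2y^2h\le4y^2\le4$. Use $e^x-1\le xe^x$, the identity (C.1), and $a^3e^{1-a}\le4$ to obtain

$$\mathbb Ee^{\theta F}-1\le\theta\,\mathbb E\big[4a^2y^2h\,e^{4\theta y^2}\big]\le\frac{16\,\theta}{\mathcal K}\,\mathbb E\big[Y^2e^{4\theta Y^2}\big].$$

The even moments of $Y$ are at most those of $\mathcal N(0,1/d)$. The last expectation is therefore at most $d^{-1}(1-8\theta/d)^{-3/2}\le3/d$. ∎

### C.2 A variance test for anchors

Let $c_1=10^{-5}$, and take $c\le c_1$ in the theorem. Restricting images to a smaller concentric ball is equivalent to lowering $\beta$. Since $\mathcal K$ is continuous in $\beta$ and tends to $1$ as $\beta\to0$, we may assume that $N=c_1d\mathcal K$. Put $\mu=N\,\mathbb Eh$, so that $\mu\ge c_1d/110$.

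For an anchor distribution $q$ and a unit vector $x$, define

$$g_q(x)=\frac{\mu}{(1-\rho)^2}\,x^\top\Sigma_q(x)\,x=\mu\operatorname{Var}_{\gamma\sim q_x}z(x^\top\gamma).$$

We claim that for some absolute $c_2>0$ and all large $d$, with $\delta=e^{-c_2d}$,

$$\mathbb P\big(g_{q_\Gamma}(x)>\tfrac1{500}\big)\le\delta\ \text{ for each fixed }x,\qquad \mathbb P\big(g_{q_\Gamma}(\gamma_i)<\tfrac1{32}\big)\le\delta\ \text{ for each }i. \tag{C.2}$$

Fix $x$, and consider the sums $W=\sum_jh(x^\top\gamma_j)$ and $S=\sum_jF(x^\top\gamma_j)$ over either $N$ or $N-1$ independent anchors. Since $0\le h\le1$, the scalar Chernoff bound gives $\mu/2\le W\le2\mu$ except with probability $2e^{-c\mu}$. Lemma 8 with $\theta=d/16$ gives

$$\mathbb P(S>10^{-3})\le\exp\Big(-\frac d{16}\big(10^{-3}-48c_1\big)\Big).$$

So both bounds hold with probability at least $1-\delta$.

For fixed $x$, use all $N$ anchors. Then $g_{q_\Gamma}(x)\le\mu S/W\le1/500$.

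For $x=\gamma_i$, condition on $\gamma_i$ and use the other anchors. Anchor $i$ has weight $h=1$ and value $z=1$. The others have total weight $W\ge1$ and weighted mean $\bar z$ with $\bar z^2\le S/W\le1/4$. The variance between these two groups gives

$$g_{q_\Gamma}(\gamma_i)\ge\mu\,\frac W{(W+1)^2}\,(1-\bar z)^2\ge\frac\mu{16W}\ge\frac1{32}.$$

This proves (C.2).

### C.3 Proof of part (a)

Let $H_\Gamma=\{x\in\mathbb S^{d-1}:g_{q_\Gamma}(x)>1/500\}$. Call $\Gamma$ *good* if $H_\Gamma$ has uniform measure at most $\sqrt\delta$, and at least half of the anchors satisfy $g_{q_\Gamma}(\gamma_i)\ge1/32$. By (C.2) and Markov's inequality, $\Gamma$ is good with probability at least $1-\sqrt\delta-2\delta$.

Take a function $f$ in the family that 2-approximates the geometry of some good $\Gamma'$, and fix one such $\Gamma'$. If $f$ also 2-approximates the geometry of a good $\Gamma$, then (2.1) gives $g_{q_{\Gamma'}}\ge g_{q_\Gamma}/4$. Since $1/128>1/500$, at least half of the anchors of $\Gamma$ then lie in the fixed set $H_{\Gamma'}$. This has probability at most $2^N\delta^{N/4}$.

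The probability that some function in the family succeeds is thus at most

$$\sqrt\delta+2\delta+e^{cNd}\,2^Ne^{-c_2Nd/4}.$$

This is below $0.1$ when $c\le c_2/8$ and $d$ is large. ∎

### C.4 Proof of part (b)

We use Warren's bound in the following form [War68, GJ95]: $N\ge k$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDN/k)^k$ sign patterns in $\{-,0,+\}^N$.

Draw $2N$ independent uniform points $\gamma_i^0,\gamma_i^1$ and independent fair bits $b_i$, and set $\Gamma=(\gamma_i^{b_i})_{i\le N}$. Each unused point is independent of $\Gamma$. By (C.2) and Markov's inequality, with probability at least $1-8\delta$, at least $3N/4$ indices satisfy

$$g_{q_\Gamma}(\gamma_i^{b_i})\ge\tfrac1{32}\qquad\text{and}\qquad g_{q_\Gamma}(\gamma_i^{1-b_i})\le\tfrac1{500}.$$

If $d_{q'}$ is a 2-approximation, then by (2.1) the bit $\hat b_i=\mathbf 1\{g_{q'}(\gamma_i^1)>1/100\}$ equals $b_i$ at all these indices.

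Now condition on the $2N$ points, and let $k=\lfloor cN\rfloor$. For a fixed support of size $k$, clearing denominators shows that each $\hat b_i$ is determined by the sign of a quadratic polynomial in the $k$ weights. Over all supports and weights, the number of possible strings $\hat b$ is therefore at most

$$\binom{2N}k\Big(\frac{16eN}k\Big)^k\le e^{N/16}$$

for small $c$. This collection of strings does not depend on $b$. By Hoeffding's inequality, each agrees with $b$ in at least $3N/4$ places with probability at most $e^{-N/8}$. So a suitable $q'$ exists with probability at most $8\delta+e^{-N/16}<0.1$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 3(b)

For bounded $d$, we have $d\mathcal K/\varepsilon^2\le d^2e^d=O(1)$ and there is nothing to prove. Assume that $d$ is large.

We first record how to pass from the ball to the sphere. If all anchors are orthogonal to a unit vector $e$, then any $\lambda$ in the unit ball of $e^\perp$ has the same scores as the unit vector $\lambda+\sqrt{1-\|\lambda\|^2}\,e$. A sparsifier on the sphere is then a sparsifier on that ball, and (2.1) applies there.

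Consequently, Theorem 7(b) in dimension $d-1$ gives $N^\star\ge c\,d\,\mathcal K(d-1,\beta)$ for every $\varepsilon\le1/2$, provided this capacity exceeds an absolute constant. Otherwise the same bound holds because a covariance of rank $d-1$ requires $d$ atoms. By (A.1) and $\beta\le d$, we have $\mathcal K(d,\beta)\le2\mathcal K(d-1,\beta)$. It remains to treat $d^{-1/2}\le\varepsilon\le\varepsilon_0$, for a small absolute constant $\varepsilon_0$.

Put $p=d-3$. In the rest of this appendix, $\rho,h,F$ refer to dimension $p$, and $\mathcal K_p=\mathcal K(p,\beta)$. Since $\beta\le2(p-1)$, we have $\rho\le4/5$. Hence

$$\mathcal K(d,\beta)\le(1-\rho^2)^{-3/2}\,\mathcal K_p\le5\,\mathcal K_p .$$

### D.1 Making the geometry linear in the weights

**Lemma 9.** *Let $\varepsilon<1/3$ and $\gamma_1,\dots,\gamma_n\in\mathbb S^{p-1}$. There are weights $w_j\ge0$, at most $N^\star(d,\beta,\varepsilon)$ of them nonzero, such that for all $x\in\mathbb S^{p-1}$,*

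$$\Big|\sum_jw_jF(x^\top\gamma_j)-\sum_jF(x^\top\gamma_j)\Big|\le\varepsilon\sum_jF(x^\top\gamma_j).$$

*Proof.* Extend $\mathbb R^p$ by orthonormal vectors $o_0,o_1,o_2$. Let $\nu=n\delta_{o_1}+\sum_j\delta_{\gamma_j}$, and for $\theta>0$ let $q^\theta\propto\delta_{o_0}+\theta\nu$. As $\theta\to0$,

$$\theta^{-1}u^\top\Sigma_{q^\theta}(\lambda)u\ \longrightarrow\ \int e^{\beta\lambda^\top(\gamma-o_0)}\big(u^\top(\gamma-o_0)\big)^2\,\nu(d\gamma). \tag{D.1}$$

Let $\tilde q^\theta$ be a sparsifier of $q^\theta$ with at most $N^\star$ atoms. Its covariance matrices are within a factor $1\pm\varepsilon$ of those of $q^\theta$ on the unit ball of $o_2^\perp$. They tend to zero, so along a subsequence $\tilde q^\theta$ converges to a point mass at some anchor $g$.

We claim that $g=o_0$. Suppose not, and let $\pi=\tilde q^\theta(\{o_0\})$. At $\lambda=0$, comparing variances in direction $o_0$ gives

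$$\pi\ge\pi(1-\pi)\ge(1-\varepsilon-o(1))\,2n\theta .$$

In direction $g$, the variance under $\tilde q^\theta$ is at least $\pi\,\tilde q^\theta(\{g\})=(1-o(1))\pi$. Under $q^\theta$ it is at most $\theta\int(g^\top\gamma)^2d\nu\le n\theta$. This forces $2(1-\varepsilon)\le1+\varepsilon$, a contradiction.

Thus $\pi\to1$. Since $\pi(1-\pi)\le(1+\varepsilon)2n\theta$, the other weights of $\tilde q^\theta$ are $O(\theta)$. Along a further subsequence, these weights divided by $\theta$ converge to a measure $\tilde\nu$ with at most $N^\star$ atoms. The limit (D.1) then holds for $\tilde q^\theta$ and $\tilde\nu$ as well.

Take $\lambda=x$ and $u=x+\rho(o_0+o_1)$. The integrand in (D.1) vanishes at $o_1$, and equals $e^\beta(1-\rho)^2F(x^\top\gamma_j)$ at $\gamma_j$. The masses of $\tilde\nu$ are therefore the required weights. ∎

### D.2 Random clusters

Set $\omega^2=1/(20(1+\beta))$ and $a=\sqrt{1-\omega^2}$. For $m<p$, a *cluster* consists of a uniformly random orthonormal frame $(e_0,e_1,\dots,e_m)$ in $\mathbb R^p$ and the points

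$$\gamma_j^\pm=ae_0\pm\omega e_j\qquad(1\le j\le m).$$

Each of these points is uniform on $\mathbb S^{p-1}$. Let $E_j(x)=F(x^\top\gamma_j^+)-F(x^\top\gamma_j^-)$.

**Lemma 10.** *For a fixed unit vector $x$ and $0\le\theta\le cp$,*

$$\mathbb E\exp\Big(\theta\sum_{j=1}^mE_j(x)^2\Big)\le1+\frac{C\theta}{p\,\mathcal K_p}.$$

*Proof.* Write $t=x^\top e_0$, $\zeta_j=\omega\,x^\top e_j$ and $A=at-\rho$. Then

$$(1-\rho)^2E_j=h(at)\big[2(A^2+\zeta_j^2)\sinh(\beta\zeta_j)+4A\zeta_j\cosh(\beta\zeta_j)\big].$$

Using $|\sinh s|\le|s|e^{|s|}$, $\cosh s\le e^{|s|}$, $|A|\le2$ and $\rho\le4/5$, we obtain

$$|E_j|\le100\,(1+\beta)\,h(at+|\zeta_j|)\,|\zeta_j|\,\big(|A|+\zeta_j^2\big).$$

We bound the factors in turn.

First, $at+|\zeta_j|=x^\top\gamma$ for one of the points $\gamma=\gamma_j^\pm$. We have $\|x-e_0\|^2\le\frac43\|x-\gamma\|^2+4\|\gamma-e_0\|^2$ and $\|\gamma-e_0\|^2\le2\omega^2$. Hence $2(1-x^\top\gamma)\ge\frac32(1-t)-6\omega^2$, and so

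$$h(at+|\zeta_j|)^2\le2\,h(t)^{3/2}.$$

Second, $\sum_j\zeta_j^2\le2\omega^2(1-t)$, which gives

$$(1+\beta)^2\,h(t)^{1/2}\sum_j\zeta_j^2\le\tfrac1{10}(1+\beta)(1-t)\,e^{-\beta(1-t)/2}\le1 .$$

Third, $|A|\le|t-\rho|+\omega^2\rho\le|t-\rho|+1/p$, because $\rho\le\beta/(p-1)$.

Finally, $x^\top e_j=\sqrt{1-t^2}\,\sigma_j$, where the $\sigma_j$ are coordinates of a uniform point of $\mathbb S^{p-2}$ independent of $t$. Combining these facts,

$$\sum_jE_j^2\le C\big(F(t)+h(t)B\big),\qquad B=p^{-2}+\max_j\sigma_j^4 .$$

For $\theta\le(p-1)/4$, comparison with Gaussian moments gives

$$\mathbb E[Be^{\theta B}]\le\sum_j\mathbb E\big[(p^{-2}+\sigma_j^4)\,e^{\theta/p^2+\theta\sigma_j^2}\big]\le\frac{Cm}{p^2}\le\frac Cp .$$

By independence and $h\le1$, it follows that

$$\mathbb Ee^{\theta hB}-1\le\theta\,\mathbb E[h]\,\mathbb E[Be^{\theta B}]\le\frac{C\theta}{p\,\mathcal K_p}.$$

Combine this with Lemma 8 using $e^{s+s'}\le(e^{2s}+e^{2s'})/2$. ∎

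### D.3 Encoding signs in the geometry

Let $M=\lfloor c_3\,p\,\mathcal K_p\rfloor$, $m=\lfloor c_4/\varepsilon^2\rfloor$ and $n=Mm$, for small absolute constants $c_3,c_4$. Take $\varepsilon_0=\sqrt{c_4}$, so that $1\le m\le c_4d$.

Draw $M$ independent clusters, with frames $(e_{k0},\dots,e_{km})$, points $\gamma_{kj}^\pm$ and differences $E_{kj}$. For $k\le M$ and $y\in\{\pm1\}^m$, define the unit vector

$$x_{k,y}=a\,e_{k0}+\frac\omega{\sqrt m}\sum_{j=1}^my_je_{kj}.$$

A sign array $b\in\{\pm1\}^{M\times m}$ selects the $n$ anchors $\gamma_{lj}^{b_{lj}}$. We record their test values in a vector $V(b)$, and equip such vectors with a norm:

$$V(b)_{k,y}=\sum_{l,j}F\big(x_{k,y}^\top\gamma_{lj}^{b_{lj}}\big),\qquad \|V\|=\sum_k\max_y|V_{k,y}| .$$

Within cluster $k$, we have $x_{k,y}^\top\gamma_{kj}^\pm=a^2\pm\omega^2y_j/\sqrt m$. Hence $E_{kj}(x_{k,y})=\Delta y_j$, where

$$\Delta=F\Big(a^2+\frac{\omega^2}{\sqrt m}\Big)-F\Big(a^2-\frac{\omega^2}{\sqrt m}\Big).$$

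On $[1-2\omega^2,1]$, we have $h\ge e^{-1/10}$ and $t-\rho\ge1/10$, so $F'\ge(1+\beta)/200$. Therefore $\Delta\ge1/(2000\sqrt m)$.

Let $\bar V$ be the average of $V(b)$ over $b$. Then

$$V(b)=\bar V+\tfrac\Delta2L(b)+\tfrac12R(b), \tag{D.2}$$

where

$$L(b)_{k,y}=\sum_jy_jb_{kj},\qquad R(b)_{k,y}=\sum_{l\ne k}\sum_jb_{lj}E_{lj}(x_{k,y}).$$

The linear map $L$ satisfies $\|L(b)\|=\|b\|_1$ for every real array $b$.

We next show that, over random clusters and uniform signs,

$$\mathbb E\|V(b)\|\le6n,\qquad \mathbb E\|R(b)\|\le\Delta n/40. \tag{D.3}$$

Fix $k$ and condition on its frame. We use the bound $\mathbb E\max_iX_i\le\theta^{-1}\log\sum_i\mathbb Ee^{\theta X_i}$.

Cluster $k$ contributes at most $4m$ to $V(b)_{k,y}$. Let $X_y$ be the contribution of the other clusters. Convexity within each cluster, independence across clusters and Lemma 8 give

$$\mathbb Ee^{X_y}\le(\mathbb Ee^{mF})^M\le e^{48c_3m}\le e^m .$$

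So $\mathbb E\max_yX_y\le2m$. Summing over $k$ proves the first bound in (D.3).

For the second, put $K=240000$ and $\theta=K\sqrt m$. Average over the signs using $\cosh s\le e^{s^2/2}$, and then apply Lemma 10. For small $c_3$ and $c_4$,

$$\mathbb Ee^{\pm\theta R(b)_{k,y}}\le\Big(\mathbb E\exp\Big(\frac{\theta^2}2\sum_jE_j^2\Big)\Big)^M\le e^{CK^2c_3m}\le e^m .$$

Hence $\mathbb E\max_y|R(b)_{k,y}|\le3\sqrt m/K$. Summing over $k$ gives $\mathbb E\|R(b)\|\le3n/(K\sqrt m)\le\Delta n/40$, which proves (D.3).

### D.4 Counting sparse approximations

By (D.3) and Markov's inequality, we can fix the clusters so that at least half of all sign arrays satisfy

$$\|V(b)\|\le24n\qquad\text{and}\qquad\|R(b)\|\le\Delta n/10 .$$

A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of all arrays. Greedy selection therefore gives a set $\mathcal B$ of at least $e^{n/8}/2$ such arrays, any two differing in more than $n/4$ places. By (D.2), distinct $b,b'\in\mathcal B$ satisfy

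$$0.15\,\Delta n\le\|V(b)-V(b')\|\le1.1\,\Delta n .$$

Apply Lemma 9 to the anchors selected by each $b\in\mathcal B$, and let $\tilde V(b)$ be the test vector of the resulting weights. For small $c_4$,

$$\|\tilde V(b)-V(b)\|\le\varepsilon\|V(b)\|\le24\,\varepsilon n\le\Delta n/40 .$$

The vectors $\tilde V(b)$ thus have pairwise distances between $0.1\,\Delta n$ and $1.15\,\Delta n$.

We may assume $N^\star\le n$, since otherwise the bound below already holds. Each $\tilde V(b)$ lies in the span of the test vectors of $N^\star$ of the $2n$ points $\gamma_{lj}^\pm$. By volume comparison, a subspace of dimension at most $N^\star$ contains at most $(1+2\cdot1.15/0.1)^{N^\star}\le25^{N^\star}$ of the vectors $\tilde V(b)$. Therefore

$$\tfrac12e^{n/8}\le\binom{2n}{N^\star}25^{N^\star}\le\Big(\frac{50\,e\,n}{N^\star}\Big)^{N^\star}.$$

Since $n$ is large when $d$ is large, this forces $N^\star\ge cn$. Finally, $n=Mm\ge c\,d\,\mathcal K(d,\beta)/\varepsilon^2$, which completes the proof. ∎
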